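# Optimal orders of stationarity for smooth parameterizations of determinantal varieties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank optimization problems are often solved through a smooth parameterization of the feasible set. For positive semidefinite matrices of bounded rank, Yang, Gao and Yuan proved that fourth-order stationary points of the Burer–Monteiro parameterization map to second-order stationary points. We determine how far this guarantee extends when the parameterization may be chosen freely but must work at every point and for every objective. For real $m\times n$ matrices of rank at most $r$, with $1\le r<\min\{m,n\}$, the optimal order is exactly eight. Order seven fails for every $C^\infty$ parameterization, and order eight suffices for an explicit polynomial one. For symmetric $n\times n$ matrices of rank at most $r$, with $1\le r<n$, no finite order suffices. For tensors with $d\ge3$ modes and a common Tucker rank bound $r\ge1$ below all dimensions, real-analytic parameterizations need order at least $4d$, which is attained when $r=1$.

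**Keywords** Determinantal variety · smooth parameterization · higher-order stationarity · low-rank optimization

## 1 Introduction

Many models with a matrix variable restrict its rank, so that the feasible region is the determinantal variety
$$\mathcal M_{\le r}:=\{X\in\mathbb R^{m\times n}\mid \operatorname{rank}(X)\le r\}.$$
Related regions are the symmetric matrices $\mathcal S_{\le r}(n)$ and the positive semidefinite (PSD) matrices $\mathcal S^+_{\le r}(n)$ of rank at most $r$. Such a nonsmooth set $\mathcal M$ is commonly written as the image of a manifold $\overline{\mathcal M}$ under a smooth mapping $\phi$, which gives two problems:
$$\min_{X\in\mathcal M}f(X)\quad\text{(P)},\qquad\qquad \min_{Y\in\overline{\mathcal M}}f(\phi(Y))\quad\text{(P-M)}.$$
The parameterization satisfies "$p\Rightarrow2$" at $Y$ if, for every $C^2$ objective, $p$-th-order stationarity of $Y$ for (P-M) implies second-order stationarity of $\phi(Y)$ for (P). We study the quantity
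$$\omega(\mathcal M):=\inf\{p\mid \text{some smooth parameterization of }\mathcal M\text{ satisfies }p\Rightarrow2\text{ everywhere}\}.$$
It depends only on the feasible set. We write $\omega_{\rm an}(\mathcal M)$ when the infimum is restricted to real-analytic parameterizations.

### 1.1 Related work and main challenges

**First-order guarantees.** The LR parameterization $(L,R)\mapsto LR^\top$ maps second-order stationary points to first-order stationary points [HLB20]. Levin, Kileel and Boumal [LKB25] developed a general theory of this "$2\Rightarrow1$" property. It also holds for the Burer–Monteiro parameterization $R\mapsto RR^\top$ and for the desingularization of [KO18]. At first order, therefore, rectangular and PSD matrices behave alike. The search for obstructions that apply to all parameterizations of a set was proposed in [LKB25, §6], for first-order stationarity and for local minimizers.

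**Second-order guarantees.** Second-order stationary points of squared-variable formulations satisfy weak second-order conditions for the original problem [LMY21; DW23; TT24]. For the full condition, Habib, Musat and Boumal [HMB26] obtained "$4\Rightarrow2$" for the sphere-to-simplex parameterization.

The closest work is that of Yang, Gao and Yuan [YGY25]. Their Theorem 6 gives "$4\Rightarrow2$" for the Burer–Monteiro parameterization. Their Theorem 3 rules out "$2\Rightarrow2$" over rank-deficient points of $\mathcal M_{\le r}$ for any parameterization. They ask whether LR satisfies "$4\Rightarrow2$" at factors of balanced rank, and whether Burer–Monteiro satisfies "$2k\Rightarrow k$" for all $k$. These questions suggest that order four might be achievable on all of $\mathcal M_{\le r}$ with a well-chosen parameterization. To our knowledge, even the finiteness of $\omega(\mathcal M_{\le r})$ has not been established in the literature.

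There are two difficulties. A lower bound must cover manifolds of any dimension and mappings that are not determined by their Taylor series. An upper bound needs a new parameterization, since LR and the desingularization both have points at which no finite order suffices (section 3.1).

### 1.2 Contributions

The main result is
$$\omega(\mathcal M_{\le r})=8\qquad\text{for all }1\le r<\min\{m,n\}.$$
Theorem 1 shows that, for every smooth parameterization, "$7\Rightarrow2$" fails on a dense subset of the preimage of the matrices of rank $r-1$. The failure is witnessed by quadratic objectives. Theorem 2 constructs a polynomial parameterization that satisfies "$8\Rightarrow2$" everywhere and "$2\Rightarrow2$" over the matrices of rank $r$. Table 1 compares this with other low-rank sets.

**Table 1.** Optimal order for guaranteeing second-order stationarity.

| Set | Range | Optimal order | Reference |
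|---|---|---|---|
| $\mathcal S^+_{\le r}(n)$ | $1\le r\le n$ | $\omega=4$ | [YGY25] and section 5.1 |
| $\mathcal M_{\le r}$ | $1\le r<\min\{m,n\}$ | $\omega=8$ | Theorems 1–2 |
| $\mathcal S_{\le r}(n)$ | $1\le r<n$ | $\omega=\infty$ | Theorem 3 |
| Tensors of rank at most one | $d\ge3$, all $n_i\ge2$ | $\omega_{\rm an}=4d$ | Theorem 4 |
| Tucker rank at most $(r,\dots,r)$ | $d\ge3$, $2\le r<\min_i n_i$ | $\omega_{\rm an}\ge4d$ | Theorem 4 |

### 1.3 Organization

Section 2 collects preliminaries. Sections 3 and 4 prove the lower and upper bounds for $\mathcal M_{\le r}$. Section 5 treats symmetric matrices and tensors, and section 6 concludes. Two technical proofs are given in the appendices.

## 2 Notation and preliminaries

### 2.1 Notation

Smooth means $C^\infty$. Manifolds are finite-dimensional, have no boundary, and need not be connected. A *smooth parameterization* of $\mathcal M$ is a smooth mapping $\phi$ on a manifold $\overline{\mathcal M}$ with image $\mathcal M$. A *quadratic* is a polynomial of degree at most two.

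We denote by $\mathcal M_s$ the manifold of matrices of rank $s$, by $e_i$ the standard basis vectors, and by $(t;x)$ a stacked column vector. We put $E_{ij}=e_ie_j^\top$. The equation $v\wedge v'=0$ means that all $2\times2$ minors of $[v\ v']$ vanish.

### 2.2 Stationarity

We use the definitions of [YGY25]. Let $\mathrm T_{\mathcal M}(X)$ be the Bouligand tangent cone. The second-order tangent set $\mathrm T^2_{\mathcal M}(X;\xi)$ consists of all $\zeta$ with $\operatorname{dist}(X+t_i\xi+\frac12t_i^2\zeta,\mathcal M)=o(t_i^2)$ for some $t_i\downarrow0$.

A point $X$ is *first-order stationary* if $\langle\nabla f(X),\xi\rangle\ge0$ for all $\xi\in\mathrm T_{\mathcal M}(X)$. It is *second-order stationary* if, in addition, each $\xi$ attaining equality satisfies
$$\langle\nabla f(X),\zeta\rangle+\langle\xi,\nabla^2f(X)[\xi]\rangle\ge0\quad\text{for all }\zeta\in\mathrm T^2_{\mathcal M}(X;\xi).$$
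We call $\xi$ a *feasible direction* if $X+t\xi\in\mathcal M$ for all small $t\ge0$. In that case $0\in\mathrm T^2_{\mathcal M}(X;\xi)$.

A point $Y\in\overline{\mathcal M}$ is *$p$-th-order stationary* if every smooth curve $c$ with $c(0)=Y$ satisfies
$$\liminf_{\tau\downarrow0}\tau^{-p}\big(f(\phi(c(\tau)))-f(\phi(Y))\big)\ge0.$$
This implies stationarity of every lower order. If $\mathcal M$ is a manifold near $\phi(Y)$ and $\phi$ is a submersion onto it at $Y$, then "$2\Rightarrow2$" holds at $Y$ [LKB25, Proposition 2.12].

### 2.3 Geometry of low-rank sets

At $X=\operatorname{diag}(I_s,0)$, the tangent cone is [SU15]
$$\mathrm T_{\mathcal M_{\le r}}(X)=\left\{\begin{bmatrix}W_1&W_2\\W_3&\eta\end{bmatrix}\ \middle|\ \operatorname{rank}(\eta)\le r-s\right\}.\tag{2.1}$$
For $Z=\begin{bmatrix}A&B\\C&D\end{bmatrix}$ with $A$ invertible of size $r-1$, let $S(Z):=D-CA^{-1}B$. When $r=1$, this means $S(Z)=Z$. We have
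$$\operatorname{rank}(Z)=r-1+\operatorname{rank}(S(Z)),\qquad S(Z+\operatorname{diag}(0,\eta))=S(Z)+\eta.\tag{2.2}$$

### 2.4 Background in algebra and topology

The rings of formal and of convergent real power series are unique factorization domains [Rui93]. An array over either ring is *primitive* if its entries have no common non-unit factor.

A tensor product of primitive vectors is primitive, since a prime dividing all its entries would divide one of the vectors. If a scalar from the fraction field times a primitive array has entries in the ring, then that scalar lies in the ring. In particular, a matrix of rank one over either ring factors as $g\,ab^\top$, with $g$ in the ring and $a,b$ primitive.

**Lemma 1.** *A coefficientwise limit of non-primitive vectors over $\mathbb R[[z_1,\dots,z_N]]$, $N\ge1$, is non-primitive.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *Let $D\subset\mathbb R^\mu$ be a compact convex body and let $u:D\to\mathbb R^\mu\setminus\{0\}$ be continuous. Then $-u(z)$ is an outward normal to $D$ at some $z\in\partial D$.*

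*Proof.* Apply Brouwer's fixed point theorem to $z\mapsto\mathcal P_D(z-u(z))$, where $\mathcal P_D$ is the projection onto $D$. ∎

## 3 A lower bound for all smooth parameterizations

We first translate "$p\Rightarrow2$" into a condition on the directions reached by curves. We then show that this condition cannot hold at all zeros of a rank-one mapping, and transfer the conclusion to $\mathcal M_{\le r}$ through (2.2).

### 3.1 Leading directions

Let $\psi$ be a smooth mapping into a Euclidean space. A smooth curve $c$ with $c(0)=Y$ has *order* $j$ and *leading direction* $\eta\ne0$ if
$$\psi(c(\tau))=\psi(Y)+\tau^j\eta+O(\tau^{j+1}).$$
For $q\in\mathbb N\cup\{\infty\}$, let $\mathcal C_q(\psi,Y)$ be the closure of the set consisting of $0$ and all real multiples of leading directions of curves of finite order at most $q$. If $\pi$ is smooth near $X=\phi(Y)$, the chain rule gives
$$\mathrm D\pi_X\big[\mathcal C_q(\phi,Y)\big]\subseteq\mathcal C_q(\pi\circ\phi,Y).\tag{3.1}$$

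The next lemma adapts the quadratic test objectives of [YGY25, Theorem 3 and §7.2] to cones of leading directions.

**Lemma 3.** *Let $\xi\notin\mathcal C_q(\phi,Y)$ be a feasible direction at $X=\phi(Y)$. There is a quadratic $f$ for which $X$ is not second-order stationary, while $Y$ is stationary of order $2q+1$ (of every order if $q=\infty$).*

*Proof.* Normalize $\|\xi\|=1$. Since $\mathcal C_q(\phi,Y)$ is a closed symmetric cone, there is $\delta\in(0,\frac12)$ such that $\langle\xi,\eta\rangle^2\le(1-2\delta)\|\eta\|^2$ on it. Set
$$f(X+\Delta):=(1-\delta)\|\Delta\|^2-\langle\xi,\Delta\rangle^2.$$
Along a curve of finite order at most $q$, the function $f\circ\phi$ is positive for small $\tau>0$. Along any other curve it is $O(\tau^{2q+2})$, or vanishes to infinite order if $q=\infty$. On the other hand, $\nabla f(X)=0$ and $f(X+t\xi)=-\delta t^2$. ∎

For example, let $1\le r<\min\{m,n\}$ and consider LR at $(L,0)$ with $\operatorname{rank}(L)=r$. All leading directions have their columns in the range of $L$, so no finite order suffices there. The same holds for the desingularization at any preimage of $0$, where all leading directions annihilate a fixed nonzero subspace.

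### 3.2 Smooth mappings of rank at most one

The idea is easiest to see for a product $a(z)b(z)^\top$. If one factor vanishes without the other, the nonzero factor fixes the row or column space of the leading directions. So both factors must have the same zeros. If one of them is also a submersion, its direction generically determines that of the other. Each factor must therefore vanish to order two along the curves that reach generic directions.

A smooth mapping of rank at most one is only known to factor formally. We use Lemmas 1 and 2 to pass from the formal factors to actual zeros.

**Proposition 1.** *Let $\mu,\nu\ge2$, let $\Omega\subseteq\mathbb R^N$ be open, and let $\psi:\Omega\to\mathbb R^{\mu\times\nu}$ be smooth with $\operatorname{rank}\psi\le1$. If $\psi$ has a zero, then it has a zero $y$ such that some rank-one matrix lies outside $\mathcal C_3(\psi,y)$.*

*Proof.* Suppose that $\mathcal C_3(\psi,y)$ contains all rank-one matrices at every zero $y$.

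Call a set of matrices of rank at most one *thin* if some nonzero polynomial $F(u,v)$, homogeneous in $u$ and in $v$, vanishes whenever $uv^\top$ is a nonzero member of the set. Thinness is preserved by finite unions, real multiples and closure. Hence, at each zero, the leading directions of curves of order at most three form a set that is not thin.

*Step 1: rescaling.* At every zero, $\psi$ vanishes to order at most three. Choose a zero whose order $\ell$ is minimal and move it to the origin. Factor the Taylor series there as $g\,ab^\top$ with $a,b$ primitive. Along any curve, the orders of the three factors add and their leading coefficients multiply.

If $a(0)\ne0$, all leading directions have column space $\mathbb Ra(0)$, so they form a thin set. Thus $a(0)=0$, and likewise $b(0)=0$.

Let $g_0,a_0,b_0$ be the nonzero homogeneous parts of lowest degree, and define
$$P:=g_0a_0b_0^\top,\qquad K:=\{z\mid\partial_zP\equiv0\},\qquad\psi_\varepsilon(z):=\varepsilon^{-\ell}\psi(\varepsilon z).$$
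Then $K$ is a linear subspace, and $\psi_\varepsilon\to P$ in $C^1$ on compact sets as $\varepsilon\downarrow0$. Moreover,
$$\text{if }D\text{ is compact and }D\cap K=\emptyset,\text{ then }\psi_\varepsilon\text{ has no zero in }D\text{ for small }\varepsilon.\tag{3.2}$$
Indeed, suppose $\psi(\varepsilon_jz_j)=0$ with $\varepsilon_j\downarrow0$ and $z_j\to z$. Minimality of $\ell$ gives $\mathrm D^{\ell-1}\psi(\varepsilon_jz_j)=0$. Dividing by $\varepsilon_j$ and taking the limit yields $\mathrm D^\ell\psi(0)[z,\cdot,\dots,\cdot]=0$, that is, $z\in K$.

We record one consequence. Suppose that $a_0$ is linear and surjective and that $z_*\in\ker a_0\setminus K$. For small $\delta>0$, the set
$$D:=\{z_*+z\mid z\perp\ker a_0,\ \|a_0(z)\|\le\delta\}$$
misses $K$, and $a_0$ identifies it with a ball in $\mathbb R^\mu$. By (3.2) and contractibility, the column space of $\psi_\varepsilon$ on $D$ is spanned by a continuous unit vector field $u$. Lemma 2, applied to $u$ and to $-u$, shows that $\langle u,a_0\rangle$ takes both signs on the connected sphere $\partial D$. So for every small $\varepsilon$ there is $z_\varepsilon\in\partial D$ with
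$$a_0(z_\varepsilon)^\top\psi(\varepsilon z_\varepsilon)=0,\qquad\psi(\varepsilon z_\varepsilon)\ne0.\tag{3.3}$$

*Step 2: the case $g(0)\ne0$.* Absorb the unit $g$ into $b$. Along a curve of order at most three, either $a$ or $b$ has order one. After transposing if necessary, the set $\Lambda$ of leading directions of those curves along which $a$ has order one is not thin. Then $a_0$ is linear, and each member of $\Lambda$ has the form $uv^\top$ with $u=a_0(c'(0))$. Hence $a_0$ is surjective.

Suppose that $\ker a_0\subseteq K$. Then $P$, and therefore $b_0$, is invariant under translations by $\ker a_0$. So $b_0=B\circ a_0$ for a nonzero homogeneous polynomial mapping $B$. Along the curves defining $\Lambda$, the leading coefficient $v$ of $b$ equals $B(u)$ unless $B(u)=0$. Thus $v\wedge B(u)=0$ on $\Lambda$, which makes $\Lambda$ thin.

Consequently $\ker a_0\not\subseteq K$, and (3.3) applies. Put $y_\varepsilon=\varepsilon z_\varepsilon$ and $\alpha_\varepsilon=a_0(z_\varepsilon)$, so that $\|\alpha_\varepsilon\|=\delta$. By Borel's theorem, there are smooth mappings $\tilde a,\tilde b$ with Taylor series $a,b$. The remainder $\rho:=\psi-\tilde a\tilde b^\top$ vanishes to infinite order at $0$, whereas
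$$\alpha_\varepsilon^\top\tilde a(y_\varepsilon)=\delta^2\varepsilon+O(\varepsilon^2).$$
Near $y_\varepsilon$ we may therefore define the smooth row vector
$$H_\varepsilon:=\frac{\alpha_\varepsilon^\top\psi}{\alpha_\varepsilon^\top\tilde a}=\tilde b^\top+\frac{\alpha_\varepsilon^\top\rho}{\alpha_\varepsilon^\top\tilde a}.$$
Every derivative of $\rho$ at $y_\varepsilon$ is $O(\varepsilon^j)$ for all $j$. So every fixed derivative of the last fraction at $y_\varepsilon$ tends to zero. It follows that the Taylor series of $H_\varepsilon$ at $y_\varepsilon$ converges coefficientwise to $b^\top$.

Since $\psi(y_\varepsilon)\ne0$, there is a smooth factorization $\psi=uv^\top$ near $y_\varepsilon$. The function $\alpha_\varepsilon^\top u$ divides every entry of $H_\varepsilon$, and it vanishes at $y_\varepsilon$ by (3.3). The Taylor series of $H_\varepsilon$ at $y_\varepsilon$ is thus non-primitive. Lemma 1 now contradicts the primitivity of $b$.

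*Step 3: the case $g(0)=0$.* Here $\ell=3$ and $g_0,a_0,b_0$ are linear. The leading directions of order at most three lie in $P(\mathbb R^N)$, so this set is not thin. Hence $a_0$ and $b_0$ are surjective. Neither kernel contains the other, since a relation $b_0=Ba_0$ would give the equation $v\wedge Bu=0$, and symmetrically.

Each entry of $P$ is a product of three nonzero linear forms. Such a product is invariant along a direction only if all its factors vanish on that direction. Therefore $K\subseteq\ker a_0\cap\ker b_0$.

We claim that $g_0$ vanishes on $\ker a_0$. Otherwise, choose $z_*\in\ker a_0$ with $g_0(z_*)\ne0$ and $b_0(z_*)\ne0$. Take $D$ in Step 1 so small that $g_0$ and $b_0$ have no zero on it. Dividing (3.3) by $\varepsilon^3$ and passing to a subsequential limit gives $\delta^2g_0b_0^\top=0$ at a point of $\partial D$, a contradiction. By symmetry, $g_0$ also vanishes on $\ker b_0$.

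After invertible linear changes of $\mathbb R^\mu$ and $\mathbb R^\nu$, we can thus write
$$g_0=t,\qquad a_0=(t;x),\qquad b_0=(t;w).$$
The linear forms $t,x,w$ are independent. Indeed, write $u=(u_1;u')$ and $v=(v_1;v')$. A nontrivial relation $\lambda t+\alpha^\top x+\beta^\top w=0$ would make $P(\mathbb R^N)$ thin through the polynomial
$$\lambda u_1v_1+(\alpha^\top u')v_1+u_1(\beta^\top v').$$
Restrict to a linear subspace on which $(t,x,w)$ are coordinates. It meets $K$ only at $0$, and on it $P=t\,(t;x)(t;w)^\top$.

Fix unit vectors $x_*,w_*$ and consider the cylinders
$$D_1=\{(t,x,w_*)\mid |t|\le1,\ \|x\|\le1\},\qquad D_2=\{(t,x_*,w)\mid|t|\le1,\ \|w\|\le1\}.$$
Their union is star-shaped and misses $K$. Fix a sufficiently small $\varepsilon$. By (3.2), we have $\psi_\varepsilon=uv^\top$ on $D_1\cup D_2$ with $u,v$ continuous and nowhere zero.

On each segment of $D_1\cup D_2$ with fixed unit vectors $x,w$, the function
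$$t\longmapsto(0;x)^\top\psi_\varepsilon(t,x,w)\,(0;w)=\langle x,u'\rangle\langle w,v'\rangle\tag{3.4}$$
is uniformly $C^1$-close to $t\mapsto t$. It therefore has exactly one zero, and it has opposite signs at $t=\pm1$. On the segment through $(x_*,w_*)$, one of the two factors has equal signs at $t=\pm1$. By symmetry, and after replacing $(u,v)$ by $(-u,-v)$ if necessary, we may assume $\langle x_*,u'\rangle>0$ at both ends.

On each face $t=\pm1$ of $D_1$, the direction of $u$ is uniformly close to that of $(t;x)$ or of $-(t;x)$. The sign is constant on each face, and evaluation at $x_*$ shows that it is positive. Hence $tu_1>0$ on both faces, and $\langle x,u'\rangle>0$ on their rims. Since (3.4) has only one zero on each segment, $\langle x,u'\rangle\ge0$ on the whole side $\|x\|=1$.

Thus $u$ has a nonnegative inner product with every outward normal of $D_1$. This contradicts Lemma 2. ∎

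### 3.3 Failure of "$7\Rightarrow2$"

**Theorem 1 (Lower bound).** *Let $1\le r<\min\{m,n\}$ and let $(\overline{\mathcal M},\phi)$ be any smooth parameterization of $\mathcal M_{\le r}$. For every $Y$ in a dense subset of $\phi^{-1}(\mathcal M_{r-1})$, there is a quadratic $f$ such that $Y$ is seventh-order stationary for (P-M), while $\phi(Y)$ is not second-order stationary for (P).*

*Proof.* Let $\phi(Y_0)$ have rank $r-1$. Permute rows and columns so that its leading block of size $r-1$ is invertible. On any sufficiently small coordinate neighborhood of $Y_0$, the mapping $\psi=S\circ\phi$ satisfies the hypotheses of Proposition 1, by (2.2).

We obtain a zero $Y$ of $\psi$ in that neighborhood and a rank-one matrix $\eta\notin\mathcal C_3(\psi,Y)$. By (2.2), $\phi(Y)$ has rank $r-1$, the direction $\xi=\operatorname{diag}(0,\eta)$ is feasible, and $\mathrm DS_{\phi(Y)}[\xi]=\eta$. Then (3.1) gives $\xi\notin\mathcal C_3(\phi,Y)$, and Lemma 3 applies with $q=3$. ∎

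**Remark 1.** Keep this $Y$, put $X=\phi(Y)$, and normalize $\|\xi\|=1$. For $k\ge3$, take
$$f(X+\Delta)=\|\Delta\|^2-\langle\xi,\Delta\rangle^2-\langle\xi,\Delta\rangle^k.$$
For small $\tau>0$, this function is positive along curves of order at most three and is at least $-O(\tau^{4k})$ along all other curves. So $Y$ is stationary of order $4k-1$, although $f(X+t\xi)=-t^k$ along a feasible segment. In this sense no smooth parameterization of $\mathcal M_{\le r}$ satisfies "$2k\Rightarrow k$" everywhere, for any $k\ge2$.

## 4 A polynomial parameterization of optimal order

The lower bound suggests that the row and column spaces should degenerate together. We construct families in which the rank drops at a single parameter value, from which curves of order four reach a dense set of directions up to sign.

### 4.1 Families with an isolated rank drop

The building blocks are triangular matrices with nonzero diagonal and skew-symmetric perturbations of the identity. These are classical affine spaces of invertible matrices; see [dSP13].

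**Lemma 4.** *Let $1\le k<\min\{\mu,\nu\}$. For every sufficiently large $N$, there is a polynomial mapping $\psi_k:\mathbb R\times\mathbb R^N\to\mathbb R^{\mu\times\nu}$ with the following properties.*

1. *We have $\psi_k(0)=0$, and $\psi_k$ has rank $k$ at every other point.*
2. *Let $\mathcal H_k$ be the set of all $\eta$ such that $\psi_k(c(\tau))=\tau^4\eta+O(\tau^5)$ for some smooth curve $c$ through $0$. If $k$ is even, the closure of $\mathcal H_k$ contains all matrices of rank at most $k$. If $k$ is odd, it contains all such matrices with $\eta_{11}\ge0$.*
3. *If $k$ is odd, some smooth curve through $0$ satisfies $\psi_k(c(\tau))=\tau^4E_{22}+O(\tau^{10})$.*

*Proof.* We construct a polynomial $\Psi_k(\varepsilon,z)$ that vanishes at $(0,0)$ and has rank $k$ whenever $\varepsilon>0$. We then set
$$\psi_k(\sigma,z):=\Psi_k(\sigma^2+\|z\|^4,\,z),$$
which gives property 1. Additional coordinates of $z$ enter only through $\|z\|$ and are set to zero on all curves below.

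*Even $k$.* Fix an invertible skew-symmetric matrix $J\in\mathbb R^{k\times k}$. The variable $z$ consists of:

- $a\in\mathbb R^k$, $t\in\mathbb R$ and $A\in\mathbb R^{(\mu-k-1)\times k}$;
- a lower triangular matrix $L\in\mathbb R^{k\times k}$;
- a matrix $U\in\mathbb R^{k\times\nu}$ with $U_{ij}=0$ for $j\le i$.

Define
$$\Psi_k:=\begin{bmatrix}\varepsilon&a^\top\\0&\varepsilon I_k+tJ\\0&A\end{bmatrix}\left(\varepsilon\begin{bmatrix}I_k\\0_{1\times k}\end{bmatrix}+\begin{bmatrix}0_{1\times k}\\L\end{bmatrix}\right)\big(\varepsilon[I_k\ \,0]+U\big).\tag{4.1}$$
Let $\varepsilon>0$. The first factor is injective because $\varepsilon I_k+tJ$ is invertible. The top $k$ rows of the second factor form a triangular matrix with diagonal $\varepsilon$, and so do the first $k$ columns of the third. The second factor is therefore injective and the third is surjective. Hence $\Psi_k$ has rank $k$.

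Consider the curve
$$\sigma=\tau,\qquad(a,t,A,L)=\tau(a_*,1,A_*,L_*),\qquad U=\tau^2U_*.$$
On it $\varepsilon=\tau^2+O(\tau^4)$. The three factors of (4.1) are $O(\tau)$, $O(\tau)$ and $O(\tau^2)$, and
$$\psi_k=\tau^4\begin{bmatrix}a_*^\top\\J\\A_*\end{bmatrix}L_*\big([I_k\ \,0]+U_*\big)+O(\tau^5).\tag{4.2}$$

Every matrix of rank at most $k$ is a product $VW$ with $V\in\mathbb R^{\mu\times k}$ and $W\in\mathbb R^{k\times\nu}$. After a small perturbation, rows $2,\dots,k+1$ of $V$ form an invertible matrix. A change of basis in $\mathbb R^k$ turns it into $J$. After a further small perturbation, $W$ has nonzero leading principal minors, so it has an LU factorization $L_*([I_k\ 0]+U_*)$. The coefficients in (4.2) are thus dense, which proves property 2.

*Odd $k$.* Let $z=(x,w,z')$ with $x\in\mathbb R^{\mu-1}$ and $w\in\mathbb R^{\nu-1}$. Define
$$\Psi_k:=(\varepsilon;x)(\varepsilon;w)^\top+\operatorname{diag}\big(0,\Psi_{k-1}(\varepsilon,z')\big),$$
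where $\Psi_{k-1}$ has size $(\mu-1)\times(\nu-1)$ and $\Psi_0=0$. For $\varepsilon>0$, the Schur complement of the entry $\varepsilon^2$ is $\Psi_{k-1}$, so the rank is $k$.

Use the preceding curves for $(\sigma,z')$, together with $(x,w)=\tau^2(x_*,w_*)$. The coefficient of $\tau^4$ is
$$(1;x_*)(1;w_*)^\top+\operatorname{diag}(0,\eta'),$$
where $\eta'$ ranges over a dense subset of the matrices of rank at most $k-1$. These coefficients are dense among the matrices of rank at most $k$ with $\eta_{11}=1$. Rescaling $\tau$ gives all positive multiples. A matrix $VW$ with $\eta_{11}=0$ is a limit of matrices of rank at most $k$ with $\eta_{11}>0$: perturb the first row of $V$ and the first column of $W$. This proves property 2.

For property 3, take $\sigma=0$, $z'=0$, $x=\tau^2e_1$ and $w=\tau^2e_1$, so that $\varepsilon=4\tau^8$. ∎

### 4.2 Eighth-order stationarity suffices

Choose one sufficiently large $N$, and let
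$$\overline{\mathcal M}:=\{0,\dots,r-1\}\times\mathrm{GL}(m)\times\mathrm{GL}(n)\times\mathbb R^{1+N},$$
$$\phi(s,Q_1,Q_2,y):=Q_1\operatorname{diag}\big(I_s,\psi_{r-s}(y)\big)Q_2^\top.\tag{4.3}$$
Here $\psi_{r-s}$ has size $(m-s)\times(n-s)$. By Lagrange interpolation in $s$, the mapping $\phi$ is the restriction of a polynomial on the ambient Euclidean space.

**Theorem 2 (Upper bound).** *Let $1\le r<\min\{m,n\}$. The mapping (4.3) parameterizes $\mathcal M_{\le r}$. It satisfies "$8\Rightarrow2$" at every point and "$2\Rightarrow2$" at every preimage of a matrix of rank $r$. Consequently,*
$$\omega(\mathcal M_{\le r})=\omega_{\rm an}(\mathcal M_{\le r})=8.$$

*Proof.* The matrix (4.3) has rank $s$ if $y=0$ and rank $r$ otherwise. The group $\mathrm{GL}(m)\times\mathrm{GL}(n)$ acts transitively on each fixed-rank manifold. So the image of $\phi$ is $\mathcal M_{\le r}$, and $\phi$ is a submersion onto $\mathcal M_r$ wherever $y\ne0$. At those points "$2\Rightarrow2$" holds.

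Now let $Y=(s,Q_1,Q_2,0)$ be eighth-order stationary. Replacing $f$ by $Z\mapsto f(Q_1ZQ_2^\top)$, we may assume that $Q_1$ and $Q_2$ are identity matrices. Put $X=\operatorname{diag}(I_s,0)$, $k=r-s$ and $G=\nabla f(X)$.

Let $\xi$ be as in (2.1) with $\eta\in\mathcal H_k$. Combine the corresponding curve from Lemma 4 with
$$Q_1(\tau)=I+\tau^4\begin{bmatrix}W_1&0\\W_3&0\end{bmatrix},\qquad Q_2(\tau)^\top=I+\tau^4\begin{bmatrix}0&W_2\\0&0\end{bmatrix}.$$
This gives a curve $c$ through $Y$ with
$$\phi(c(\tau))=X+\tau^4\xi+O(\tau^5).\tag{4.4}$$
Stationarity yields $\langle G,\xi\rangle\ge0$. The blocks $W_i$ are arbitrary, so $G=\operatorname{diag}(0,G')$ with $\langle G',\eta\rangle\ge0$ on the closure of $\mathcal H_k$.

If $k$ is even, this closure contains every $\pm E_{ij}$, so $G'=0$. If $k$ is odd, it contains $\pm E_{ij}$ for $(i,j)\ne(1,1)$, so $G'=\gamma E_{11}$ for some $\gamma$. In that case, combine the curve in property 3 with
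$$Q_1(\tau)=\operatorname{diag}(I_s,I+\tau E_{12}),\qquad Q_2(\tau)=\operatorname{diag}(I_s,I\pm\tau E_{12}).$$
The increment of $\phi$ is
$$\operatorname{diag}\big(0,\ \tau^4(e_2+\tau e_1)(e_2\pm\tau e_1)^\top\big)+O(\tau^{10}).$$
The increment of $f$ is therefore $\pm\gamma\tau^6+O(\tau^8)$, which forces $\gamma=0$.

Thus $G=0$ in both cases. Along (4.4) we now have
$$f(\phi(c(\tau)))-f(X)=\tfrac12\tau^8\langle\xi,\nabla^2f(X)[\xi]\rangle+o(\tau^8).$$
So the Hessian form is nonnegative at these $\xi$, and hence also at $-\xi$. By property 2, such directions are dense in (2.1). Therefore $X$ is second-order stationary. The final assertion follows with Theorem 1. ∎

**Remark 2.** Order eight is also attained by a smooth mapping on a connected manifold. Multiply $\operatorname{diag}(I_s,\Psi_{r-s})$ on both sides by fixed invertible matrices to obtain $\Phi_s$ with $\Phi_s(1,0)=\operatorname{diag}(I_r,0)$. Let $\chi_s:\mathbb R\to[0,1]$ be smooth, equal to one near $s$, and supported in $(s-\frac12,s+\frac12)$. For $\theta$ in that interval, put
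$$\Phi(\theta,z):=\Phi_s\Big(\chi_s(\theta)\big((\theta-s)^2+\|z\|^4\big)+1-\chi_s(\theta),\ \chi_s(\theta)z\Big),$$
and let $\Phi=\operatorname{diag}(I_r,0)$ outside these intervals. The rank drops only at the points $(s,0)$, near which the family is the one analyzed above. Hence $Q_1\Phi Q_2^\top$, with $\det Q_1,\det Q_2>0$, has the same image and stationarity properties as (4.3).

## 5 Extensions to structured low-rank sets

### 5.1 Symmetric and positive semidefinite matrices

Let $1\le r\le n$. The bound $\omega(\mathcal S^+_{\le r}(n))\le4$ is [YGY25, Theorem 6] without affine constraints. For the converse, take any smooth parameterization and any preimage $Y$ of $0$. Both $\pm\mathrm D\phi_Y[v]$ are PSD for every $v$, so $\mathcal C_1(\phi,Y)=\{0\}$. Lemma 3 excludes "$3\Rightarrow2$", and hence $\omega(\mathcal S^+_{\le r}(n))=4$.

Without the sign constraint, no order suffices.

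**Theorem 3.** *Let $1\le r<n$. For every smooth parameterization of $\mathcal S_{\le r}(n)$, there are a point $Y$ and a quadratic $f$ such that $Y$ is stationary of every order, while $\phi(Y)$ is not second-order stationary.*

*Proof.* Suppose otherwise, and define $\psi=S\circ\phi$ near a preimage of $\operatorname{diag}(I_{r-1},0)$. Its values are symmetric matrices of rank at most one and of size at least two. By Lemma 3, (2.2) and (3.1), the cone $\mathcal C_\infty(\psi,Y)$ contains all symmetric rank-one matrices at every zero $Y$.

In particular, all zeros have finite order. Choose a zero $Y$ of minimal order $\ell$. Some derivative of order $\ell-1$ of an entry of $\psi$ has a nonzero differential at $Y$. By minimality, this derivative vanishes at every zero of $\psi$. Use it as the first coordinate $t$ on a small ball around $Y$.

Suppose first that $\psi$ vanishes on the whole slice $t=0$. By minimality it vanishes there to order at least $\ell$. Taylor's formula gives $\psi=t^\ell\tilde\psi$ with $\tilde\psi$ smooth and $\tilde\psi(Y)\ne0$. Then $\mathcal C_\infty(\psi,Y)$ is a line, a contradiction.

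Otherwise, the set where $\psi\ne0$ contains both open half-balls and a point of the slice, so it is connected. A symmetric matrix of rank one has nonzero trace. Hence $\kappa\operatorname{tr}\psi\ge0$ throughout the ball for some $\kappa\in\{\pm1\}$. Put $X=\phi(Y)$. For large $\lambda$, the quadratic
$$f(Z):=\kappa\operatorname{tr}\mathrm DS_X[Z-X]+\lambda\|Z-X\|^2$$
is at least $\kappa\operatorname{tr}S(Z)$ near $X$. So $Y$ is a local minimizer of $f\circ\phi$. But $f$ has derivative $-1$ at $X$ in the feasible direction $\operatorname{diag}(0,-\kappa E_{11})$, again a contradiction. ∎

### 5.2 Tensor varieties

Let $X_{(i)}$ denote the mode-$i$ unfolding of a tensor $\mathbf X$, and consider the Tucker variety
$$\mathcal M^{\rm tc}_{\le r}:=\{\mathbf X\in\mathbb R^{n_1\times\dots\times n_d}\mid\operatorname{rank}(X_{(i)})\le r\ \text{ for }i=1,\dots,d\}.$$
For $r=1$, this is the set of tensors of rank at most one. For analytic mappings, the argument sketched before Proposition 1 can be carried out in each mode separately.

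**Theorem 4.** *Let $d\ge3$ and $1\le r<\min_in_i$.*

1. *Every real-analytic parameterization of $\mathcal M^{\rm tc}_{\le r}$ has a point at which "$(4d-1)\Rightarrow2$" fails for a quadratic objective.*
2. *If $r=1$, some polynomial parameterization satisfies "$4d\Rightarrow2$" everywhere. Hence $\omega_{\rm an}(\mathcal M^{\rm tc}_{\le1})=4d$.*

*Proof.* See Appendix B. ∎

## 6 Conclusions and perspectives

Under a nontrivial rank bound, the least order that guarantees second-order stationarity everywhere is four for PSD matrices, eight for rectangular matrices, and infinite for symmetric matrices. The fourth-order guarantee of [YGY25] therefore extends to neither of the latter two sets, whichever smooth parameterization is used.

*Scope.* These statements concern guarantees at all points, so they do not exclude "$4\Rightarrow2$" at special points such as the balanced LR factors. The construction (4.3) establishes sharpness and is not proposed as an algorithm. Verifying second-order stationarity on $\mathcal M_{\le r}$ remains NP-hard [YGY25, Theorem 4].

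*Tensors.* Our lower bound $4d$ uses analyticity, and we do not know whether it holds for all smooth parameterizations. We have also not determined the exact order for Tucker rank $r\ge2$.

*Proper parameterizations.* The fibers of (4.3) are unbounded. It would be useful to know whether a proper mapping attains order eight.

## Appendix A. Proof of Lemma 1

Let $\mathcal R=\mathbb R[[z_1,\dots,z_N]]$, with maximal ideal $\mathfrak m$. Let $I$ be the ideal generated by the entries of a non-primitive vector, so that $I\subseteq(h)$ for some $h\in\mathfrak m$. Multiplication by $h$ maps $\mathcal R/\mathfrak m^j$ onto $((h)+\mathfrak m^{j+1})/\mathfrak m^{j+1}$. Therefore
$$\dim_{\mathbb R}\mathcal R/(I+\mathfrak m^{j+1})\ \ge\ \dim_{\mathbb R}\mathfrak m^j/\mathfrak m^{j+1}=\binom{j+N-1}{N-1}\quad\text{for all }j\ge0.\tag{A.1}$$

For fixed $j$, the left side is the codimension of the range of a finite matrix that depends linearly on the coefficients of the vector. Rank cannot increase in a limit. So (A.1) also holds for the ideal $I_*$ of a limit vector.

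The dimension of a Noetherian local ring equals the degree of its Hilbert–Samuel polynomial [AM69, Theorem 11.14]. Thus $I_*$ is proper and $\dim\mathcal R/I_*\ge N-1$. It follows that $I_*$ lies in a prime ideal of height at most one. Since $\mathcal R$ is a unique factorization domain, that prime is principal, and the limit vector is non-primitive. ∎

## Appendix B. Proof of Theorem 4

### B.1 The lower bound

Suppose that "$(4d-1)\Rightarrow2$" holds everywhere for quadratic objectives, and put $q=2d-1$. By Lemma 3, at every $Y'$ the cone $\mathcal C_q(\phi,Y')$ contains all feasible directions at $\phi(Y')$.

Let $\mathbf X=\sum_{j<r}e_j\otimes\dots\otimes e_j$ and choose $Y\in\phi^{-1}(\mathbf X)$. Order the columns of each unfolding so that $X_{(i)}=\operatorname{diag}(I_{r-1},0)$. For $\mathbf Z$ near $\mathbf X$, let $A_i,B_i,C_i$ be the blocks of $Z_{(i)}$ as in section 2.3, and put
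$$N_i(\mathbf Z):=[-C_iA_i^{-1}\ \ I],\qquad S_i(\mathbf Z):=S(Z_{(i)}),\qquad\psi_i:=S_i\circ\phi.$$
Then $N_i(\mathbf Z)Z_{(i)}=[0\ \ S_i(\mathbf Z)]$. The matrix $\psi_i$ has $\mu_i=n_i-r+1\ge2$ rows and rank at most one.

*Step 1.* We show that at each zero $Y'$ of $\psi_i$ near $Y$, there is a subspace $W$ with $\dim W\ge2$ such that
$$uv^\top\in\mathcal C_q(\psi_i,Y')\quad\text{for all }u\in\mathbb R^{\mu_i},\ v\in W.\tag{B.1}$$
The tensor $\mathbf X'=\phi(Y')$ has mode-$i$ rank $r-1$. Define a space $V$ of tensors in the other modes as follows.

- If $r\ge2$, let $V=\bigotimes_{j\ne i}U_j$, where $U_j$ is an $r$-dimensional space containing the range of $X'_{(j)}$.
- If $r=1$, then $\mathbf X'=0$. Let $V$ consist of the products in which one chosen factor is arbitrary and the others equal $e_1$.

In both cases $\dim V\ge r+1$. For $\hat v\in V$, the tensor with mode-$i$ unfolding $(0;u)\hat v^\top$ is a feasible direction at $\mathbf X'$. Its image under the differential of $S_i$ is $u(M^\top\hat v)^\top$, where $M=\begin{bmatrix}-A_i^{-1}B_i\\I\end{bmatrix}$. Since $\dim\ker M^\top=r-1$, the space $W=M^\top V$ has dimension at least two. Now (B.1) follows from (3.1).

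*Step 2.* By (B.1), the germ of $\psi_i$ at $Y$ is nonzero. Factor it over the convergent power series as $\psi_i=a_ib_i^\top$, with $a_i$ primitive. If $a_i(Y)\ne0$, all leading directions have the same column space, contrary to (B.1). Thus $a_i(Y)=0$.

We claim that the differential of $a_i$ at $Y$ is not surjective. Otherwise, there are analytic coordinates $(x,w)$ with $a_i=x$. Expand $b_i$ in powers of $x$:
$$b_i(x,w)=H(x,w)+O(\|x\|^{e+1}),$$
where $H\not\equiv0$ is homogeneous of degree $e\ge0$ in $x$. Choose a small $w_*$ with $H(\cdot,w_*)\not\equiv0$, and let $Y'=(0,w_*)$.

Along a curve through $Y'$ of finite order for $\psi_i$, we have $x=\tau^ju+O(\tau^{j+1})$ for some $j\ge1$ and $u\ne0$. Consequently,
$$b_i=\tau^{je}H(u,w_*)+O(\tau^{je+1}).$$
Every nonzero $uv^\top\in\mathcal C_q(\psi_i,Y')$ therefore satisfies $v\wedge H(u,w_*)=0$. Taking $u$ with $H(u,w_*)\ne0$ contradicts (B.1). This proves the claim.

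Let $L_i\subsetneq\mathbb R^{\mu_i}$ be the range of this differential, and choose $u_i\notin L_i$ for each $i$.

*Step 3.* Define
$$\Pi(\mathbf Z):=\big(N_1(\mathbf Z)\otimes\dots\otimes N_d(\mathbf Z)\big)\mathbf Z.$$
The mode-$i$ fibers of $\Pi\circ\phi$ are linear combinations of the columns of $\psi_i$, so they are multiples of $a_i$. Over the fraction field, it follows that
$$\Pi\circ\phi=g\;a_1\otimes\dots\otimes a_d.$$
The scalar $g$ is analytic by section 2.4.

Each $a_i$ vanishes at $Y$. Along a curve of order at most $2d-1$ for $\Pi\circ\phi$, some $a_i$ must then have order one. The leading direction has its mode-$i$ fibers in $L_i$. The tensors with this property for some $i$ form a finite union of subspaces, and so
$$u_1\otimes\dots\otimes u_d\notin\mathcal C_q(\Pi\circ\phi,Y).$$

However, $\boldsymbol\xi=(0;u_1)\otimes\dots\otimes(0;u_d)$ is a feasible direction at $\mathbf X$. Each $N_i(\mathbf X)=[0\ I]$ annihilates $\mathbf X$ in its mode, so the product rule gives $\mathrm D\Pi_{\mathbf X}[\boldsymbol\xi]=u_1\otimes\dots\otimes u_d$. This contradicts (3.1). ∎

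### B.2 The upper bound for rank one

For $Q_i\in\mathrm{GL}(n_i)$, $\sigma\in\mathbb R$ and $z=(z_1,\dots,z_d)$ with $z_i\in\mathbb R^{n_i-1}$, set
$$\phi:=Q_1(\varepsilon;z_1)\otimes\dots\otimes Q_d(\varepsilon;z_d),\qquad\varepsilon=\sigma^2+\|z\|^4.$$
Where $(\sigma,z)\ne0$, this is a submersion onto the manifold of rank-one tensors, so "$2\Rightarrow2$" holds. It remains to consider a stationary point of order $4d$ with $(\sigma,z)=0$. As before, we may assume $Q_i=I$.

The curves $\sigma=\tau$, $z_i=\tau^2x_i$ give
$$\phi=\tau^{2d}\,(1;x_1)\otimes\dots\otimes(1;x_d)+O(\tau^{2d+1}).\tag{B.2}$$
Hence $\langle\nabla f(0),(1;x_1)\otimes\dots\otimes(1;x_d)\rangle\ge0$ for all $x_i$. This function is affine in each $x_i$, so it is constant. Thus $\nabla f(0)=\gamma\,e_1\otimes\dots\otimes e_1$ for some $\gamma$.

Next take $\sigma=0$, $z_i=\tau^2e_1$ and $Q_i=I+\kappa_i\tau E_{12}$ with $\kappa_i=\pm1$. The $i$-th factor of $\phi$ is $\tau^2(e_2+\kappa_i\tau e_1)+O(\tau^8)$. The increment of $f$ is $\gamma\kappa_1\cdots\kappa_d\,\tau^{3d}+o(\tau^{3d})$, so $\gamma=0$.

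Stationarity of order $4d$ along (B.2) now shows that the Hessian form is nonnegative at each $(1;x_1)\otimes\dots\otimes(1;x_d)$. The real multiples of these tensors are dense in $\mathcal M^{\rm tc}_{\le1}$, which is its own tangent cone at $0$. Therefore $0$ is second-order stationary. ∎
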